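# On short proofs for the design of networks resilient to clique blockers

Claude

*Autonomous unpublished manuscript*

**Abstract**

The clique-blocker-resilient network design problem asks for a cheapest set of new edges such that a heavy clique survives every cheap removal of vertices. Zhong, Mahdavi Pajouh, and Prokopyev (2023) characterized its feasible solutions and proved that it is *NP*-hard. We prove both statements in a few lines each. The characterization is condensed into one monotonicity step. Hardness follows from one identity: on a matching with suitable binary-encoded costs, blocking a design costs exactly as much as building it. The published proofs are already short, so the gain in simplicity is modest, and our short reduction does not cover unit data. A separate, longer argument shows that the decision problem is $\Sigma_3^p$-complete, even if all weights and costs equal one and every missing edge may be built. This answers a question left open in the same paper.

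*Keywords:* Networks; Network design; Vertex clique blockers; Computational complexity

## 1. Introduction

A network can be protected against attacks by building redundant connections in advance. The designer then has to anticipate two later choices: which elements the attacker removes, and which surviving structure is used afterwards. This note concerns the case in which vertices are removed and the structure to be preserved is a clique of large weight.

### 1.1. Vertex blockers of weighted cliques

Let $G=(V,E)$ be a finite simple graph whose vertices have weights $w_i>0$ and blocking costs $b_i>0$. Write $W(Q)=\sum_{i\in Q}w_i$ and $B(D)=\sum_{i\in D}b_i$. Given $\eta\ge 0$, call $Q\subseteq V$ *heavy* if $W(Q)>\eta$. The minimum cost vertex blocker clique problem (Mahdavi Pajouh, Boginski, & Pasiliao, 2014; Nasirian, Mahdavi Pajouh, & Namayanja, 2019) is

$$[\text{MCVBC}]:\qquad \mathcal B(G,\eta)=\min\{B(D): D\subseteq V \text{ meets every heavy clique of } G\}.$$

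Its decision version is $\Sigma_2^p$-complete even for unit data (Rutenburg, 1994). See Chaplick, Gutowski, & Krawczyk (2025) for a streamlined proof and Grüne & Wulf (2025) for extensions to other blocker problems.

### 1.2. The design problem

Let $\bar E$ be the set of non-adjacent pairs of $G$, and let $\check E\subseteq\bar E$ be a set of candidate edges with costs $c_{ij}>0$. For $\hat E\subseteq\check E$, denote its total cost by $\mathcal C(\hat E)$ and put $\hat G=(V,E\cup\hat E)$. Given $\beta\ge0$, the set $\hat E$ is *feasible* if $\mathcal B(\hat G,\eta)\ge\beta$. Zhong, Mahdavi Pajouh, & Prokopyev (2023) introduced the clique-blocker-resilient network design problem

$$[\text{CBRND}]:\qquad \min\{\mathcal C(\hat E):\hat E\subseteq\check E \text{ is feasible}\}.$$

For unit data, the resulting networks are the vertex stable graphs for cliques studied by Dudek, Szymański, & Zwonek (2008).

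Several related three-level problems are $\Sigma_3^p$-complete; see Nabli, Carvalho, & Hosteins (2022). The closest are the protection-interdiction games of Grüne, Johannes, Orlin, & Wulf (2026), which include a clique version. There the first player makes existing elements immune to attack. In CBRND the first player builds edges, and every vertex stays vulnerable.

### 1.3. Contribution and structure of this note

Zhong et al. (2023) label no statement as a theorem. Their main theoretical results are the feasibility characterization behind all their algorithms (their Proposition 1) and *NP*-hardness (their Proposition 2). Section 2 proves both as stated there, without using any result of that paper. We know of no other published proofs.

- For the characterization, passing to the negation replaces two separate implications by one chain of equivalences. The underlying idea is the same as in the original.
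- For hardness, we use a different reduction, in which the blocker problem has a closed-form value and no clique has more than two vertices.

Both gains are modest. In one respect we fall short: the original reduction also gives *NP*-hardness for unit data, and we have no simpler proof of that refinement. Instead, Section 3 strengthens it to $\Sigma_3^p$-completeness, which settles the question of exact complexity raised by Zhong et al. (2023, Section 2.3). That proof is longer and is not offered as a simplification. Section 4 concludes.

## 2. Feasible solutions and NP-hardness

Section 2.1 fixes conventions. Sections 2.2 and 2.3 contain the two short proofs, which are independent of each other.

### 2.1. Notation and assumptions

A set $D\subseteq V$ is *cheap* if $B(D)<\beta$. A *$k$-clique* is a clique with $k$ vertices. "Maximal" and "minimal" refer to inclusion.

In complexity statements, numbers are rational and written in binary, and reductions are polynomial-time many-one. Zhong et al. (2023) assume that $\check E$ is feasible and that $w_i\le\eta$ for all $i$. Both of our reductions respect these assumptions.

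### 2.2. Characterizing feasible solutions

The following notions are due to Zhong et al. (2023).

**Definition 1.** A *$\beta$-maximal-blocker* is a maximal cheap set. The family of these sets is $\Phi$.

**Definition 2.** An *$\eta$-minimal-clique-candidate* is a minimal heavy clique of $(V,E\cup\check E)$. The family of these sets is $\Psi$.

**Proposition 1** (Zhong et al., 2023)**.** *A set $\hat E\subseteq\check E$ is feasible if and only if every $D\in\Phi$ is disjoint from some $Q\in\Psi$ that is a clique of $\hat G$.*

**Proof.** Infeasibility means that some cheap set $D$ meets every heavy clique $Q$ of $\hat G$. Two sets that meet still meet when either grows, so this statement is unchanged if $D$ ranges only over maximal cheap sets and $Q$ only over minimal heavy cliques of $\hat G$. The former are the members of $\Phi$. Since subsets of cliques are cliques, the latter are the members of $\Psi$ that are cliques of $\hat G$. Now negate. □

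Replacing a family by its minimal members is a standard step in the theory of blocking families (Edmonds & Fulkerson, 1970).

### 2.3. On NP-hardness

The decision version of CBRND has an additional input $\alpha\ge0$ and asks for a feasible $\hat E$ with $\mathcal C(\hat E)\le\alpha$.

In the partition problem, we are given positive integers $a_1,\dots,a_m$ with sum $2T$ and ask whether some of them sum to $T$. It is *NP*-complete (Karp, 1972; Garey & Johnson, 1979).

**Proposition 2** (Zhong et al., 2023)**.** *Deciding CBRND is NP-hard.*

**Proof.** Take $2m$ isolated vertices of weight one, and let $\check E$ be a perfect matching on them. Give its $i$th edge, and each end of that edge, cost $a_i$. Set $\eta=1$ and $\alpha=\beta=T$. The heavy cliques of $\hat G$ are the disjoint edges of $\hat E$, so

$$\mathcal B(\hat G,1)=\mathcal C(\hat E).$$

Thus $\check E$ is feasible, and the question is whether $T\le\mathcal C(\hat E)\le T$ for some $\hat E$. This is the partition problem. □

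The original proof reduces from the $k$-clique problem, with unit data, $\eta=k-1$, $\beta=1$ and $\alpha=0$. It therefore shows that checking a given design is hard. The proof above shows that choosing a design is hard even when checking it is trivial, although it gives only weak *NP*-hardness.

## 3. Exact complexity

This section proves the following result. Section 3.1 gives the construction, Section 3.2 describes its cliques, and Section 3.3 completes the proof.

**Proposition 3.** *Deciding CBRND is $\Sigma_3^p$-complete, even if $\check E=\bar E$ and all weights, blocking costs and edge costs equal one.*

We use one external fact (Stockmeyer, 1976; Wrathall, 1976). Given a formula $\varphi$ in conjunctive normal form over disjoint variable sets $X,Y,Z$, it is $\Sigma_3^p$-complete to decide whether

$$\exists X\ \forall Y\ \exists Z:\ \varphi. \tag{1}$$

The construction starts from Karp's (1972) graph of literal occurrences. Two other ingredients are also familiar. Tight budgets that force one choice per variable appear in Grüne et al. (2026). Replicating vertices to defeat a small budget appears, with independent sets in place of our cliques, in Grüne & Wulf (2025).

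### 3.1. Construction

We may assume that $\varphi$ has at least one clause and no empty clause. Append the clause $(u\vee\neg u)$ for every $u\in X\cup Y$, and the clause $(z_0)$ for a new variable $z_0$ placed in $Z$. This does not affect (1). Let $m\ge2$ be the resulting number of clauses, and put

$$p=|X|,\qquad s=|X|+|Y|,\qquad M=p+2,\qquad k=mM.$$

Note that $k-2\ge M\ge2$.

*The core.* For each occurrence of a literal in a clause, create an $M$-clique, called a *cell*. Join two cells completely if they belong to different clauses and their literals are not complementary. The vertices of all cells form the *core*.

A *selection* is a union of $m$ cells, one from each clause, no two of which have complementary literals. Every selection is a $k$-clique. Fix a vertex $r$ in the cell of the clause $(z_0)$; it belongs to every selection.

*The gadgets.* For each $u\in X\cup Y$, choose *terminals* $t_u$ and $t_{\neg u}$ in the respective cells of the appended clause $(u\vee\neg u)$. Create a new $(k-2)$-clique $K_u$ and join it completely to both terminals. Then proceed as follows.

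- For $y\in Y$, add the edge $(t_y,t_{\neg y})$. The *gadget* $A_y=K_y\cup\{t_y,t_{\neg y}\}$ is a $k$-clique.
- For $x\in X$, add a new vertex $h_x$ whose neighborhood is $K_x$. The *gadget* $A_x=K_x\cup\{t_x,t_{\neg x},h_x\}$ has $k+1$ vertices and lacks only the three edges among $t_x,t_{\neg x},h_x$.

The gadgets are pairwise disjoint. Let $G$ be the resulting graph, which can be built in polynomial time. Take unit data, $\check E=\bar E$, and

$$\eta=k-1,\qquad \beta=s+1,\qquad \alpha=p.$$

Then $\hat E$ is feasible exactly when no set of at most $s$ vertices meets all $k$-cliques of $\hat G$. Since $|V|\ge k+s$ and $\eta\ge1$, the assumptions of Section 2.1 hold.

### 3.2. Cliques of the designed network

**Lemma 1.** *Let $|\hat E|\le p$, and let $Q$ be a $k$-clique of $\hat G$ that contains at most one terminal of each $y\in Y$. Then $Q$ lies in a gadget or is a selection.*

**Proof.** First observe that

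$$\text{every } S\subseteq Q \text{ with } |S|\ge M \text{ induces a connected subgraph of } G. \tag{2}$$

Otherwise $S$ splits into two nonempty parts with no edge of $G$ between them. There are at least $|S|-1>p$ pairs across this split, and all would have to belong to $\hat E$.

Suppose that $Q$ contains a non-core vertex, say in $A_u$. The set $Q\setminus\{t_u,t_{\neg u}\}$ has at least $k-2\ge M$ vertices, so it is connected in $G$. The two terminals separate the rest of $A_u$ from $V\setminus A_u$ in $G$. Hence $Q\subseteq A_u$.

Now suppose that $Q$ lies in the core, and let $Q_j$ be its part in the cells of clause $j$. The only edges of $G$ between different cells of one clause are the edges $(t_y,t_{\neg y})$, and none of them lies in $Q$. By (2), if $|Q_j|\ge M$, then $Q_j$ lies in one cell and therefore equals it. So $|Q_j|\le M$ for all $j$, and $|Q|=mM$ forces every $Q_j$ to be a cell. No two of these cells have complementary literals, since their union would violate (2). □

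### 3.3. Correctness of the reduction

**Proof of Proposition 3.** The problem asks whether there exists $\hat E$ of cost at most $\alpha$ such that, for every cheap $D$, there exists a heavy clique of $\hat G$ disjoint from $D$. Hence it is in $\Sigma_3^p$. It remains to show that (1) holds if and only if the constructed instance has a feasible $\hat E$ with $|\hat E|\le p$.

$\Longrightarrow$ Fix an assignment of $X$ that witnesses (1). For each $x\in X$, build the edge from $h_x$ to the terminal of the false literal of $x$. The ends of this edge form a $k$-clique with $K_x$. Together with the gadgets $A_y$, this gives $s$ pairwise disjoint $k$-cliques.

Suppose that a set $D$ with $|D|\le s$ meets every $k$-clique of $\hat G$. Then $D$ consists of exactly one vertex from each of these $s$ cliques. In particular, it contains at most one terminal of each $y\in Y$. We can therefore assign $Y$ so that every core vertex in $D$ is the terminal of a false literal.

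By the choice of the assignment of $X$, some assignment of $Z$ now satisfies $\varphi$. Choosing the cell of a true literal in each clause gives a selection disjoint from $D$, a contradiction. Thus the $p$ edges built form a feasible set.

$\Longleftarrow$ Let $\hat E$ be feasible with $|\hat E|\le p$. For $x\in X$, let $e_x\in\{0,1,2,3\}$ count the edges of $\hat E$ inside $A_x$. Then $\sum_x e_x\le p$, and the largest clique of $\hat G$ within $\{t_x,t_{\neg x},h_x\}$ has $1+\lceil e_x/2\rceil$ vertices.

We claim that $e_x=1$ for all $x$. If not, then either some $e_x\ge2$, or all $e_x\le1$ and one of them is zero. In both cases,

$$\sum_{x\in X}\lceil e_x/2\rceil\le p-1.$$

Let $D$ consist of $r$, the terminal $t_y$ for each $y\in Y$, and $\lceil e_x/2\rceil$ vertices of $K_x$ for each $x\in X$. Then $|D|\le s$. Removing $D$ leaves no $k$-clique inside a gadget, and $D$ meets every selection in $r$. By Lemma 1, $D$ meets every $k$-clique of $\hat G$. This contradicts feasibility and proves the claim.

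For each $x$, choose a terminal that is an end of the unique new edge in $A_x$, and make its literal false. This assigns $X$. Take any assignment of $Y$, and let $D$ now be the set of the $s$ terminals of false literals. By feasibility, some $k$-clique $Q$ of $\hat G$ avoids $D$.

This clique lies in no gadget. Indeed, $A_y\setminus D$ has only $k-1$ vertices. The set $A_x\setminus D$ has exactly $k$ vertices, and in it $h_x$ is not adjacent to the remaining terminal. By Lemma 1, $Q$ is a selection.

Since $Q$ avoids $D$, it uses the cell of the true literal in every appended clause $(u\vee\neg u)$. No two of its literals are complementary, so making them all true extends the assignment of $X\cup Y$ and satisfies every clause. Any remaining variables may be set arbitrarily. Hence (1) holds. □

## 4. Conclusion

The feasibility characterization for CBRND reduces to one monotonicity step, and weak *NP*-hardness reduces to one identity on a matching. A longer reduction shows that the decision problem is $\Sigma_3^p$-complete for unit data. In particular, it is $\Pi_2^p$-hard, as Zhong et al. (2023) expected.

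Since integer linear feasibility is in *NP*, no integer linear program equivalent to the decision problem can be constructed in polynomial time unless $\Sigma_3^p=NP$; see Woeginger (2021) for this type of consequence. This supports the use of exponentially large formulations for CBRND. In Proposition 3 the threshold $\eta$ grows with the input, and the exact complexity for fixed $\eta$ is not determined here.
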